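# Crowdsourcing for Electorates of Any Size: Optimal Elicitation of the Borda Rule

Claude

*Autonomous unpublished manuscript*

A public consultation can collect far more ideas than one person is willing to rank. If a voting rule is to choose among them, its outcome must be inferred from a limited number of simple questions, such as comparisons of two ideas.

How many comparisons are needed? For $m$ ideas and $n$ participants, Lee, Goel, Aitamurto and Landemore [2014, Theorem 1.1] obtain an $\epsilon$-Borda ranking and an $\epsilon$-Borda winner, with probability $1-\delta$, from $O(\frac{m}{\epsilon^2}\ln\frac m\delta)$ comparisons. For the winner alone, the logarithm was later reduced to $\ln\frac1\delta$ [Falahatgar et al. 2017]. One can also question everybody. Sorting every ballot costs $O(mn\ln m)$, which deterministic protocols for the exact winner cannot avoid [Conitzer and Sandholm 2005]. Rounding every ballot costs $O(mn\ln\frac1\epsilon)$, a bound stated for bits by Service and Adams [2012]. To our knowledge, the smallest of these is the best previous guarantee.

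This paper improves on all of them, and determines the answer up to a constant factor in all four parameters. Write

$$\Phi(\ell)=mn\,\ln\Big(1+\min\Big\{\frac{\ell}{n\epsilon^2},\ \frac1\epsilon,\ m\Big\}\Big).$$

We show that an $\epsilon$-Borda ranking takes $\Theta(\Phi(\ln\frac m\delta))$ comparisons and an $\epsilon$-Borda winner takes $\Theta(\Phi(\ln\frac1\delta))$. These bounds are never worse than the earlier ones, and can beat all of them by an unbounded factor. For example, if $n=m$, $\epsilon=m^{-1/2}$ and $\delta$ is constant, every earlier bound for ranking is of order $m^2\ln m$, while the true cost is $\Theta(m^2\ln\ln m)$.

We then strengthen the conclusion. The cost of finding $\epsilon$-Borda rankings of *all subsets of the ideas at once* is

$$\Theta\big(\Phi(\ln\tfrac m\delta)+m\ln m\cdot\min\{n,\tfrac1\epsilon\}\big),$$

which is still within the budget that Lee et al. use for a single ranking. The algorithm estimates every pairwise election. Earlier methods for this sort sampled ballots [Dey and Bhattacharyya 2015] or random parts of ballots [Bentert and Skowron 2019; Ouaguenouni et al. 2026], and in a large electorate they pay at least an extra factor of order $\ln m$.

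Our lower bounds apply to adaptive randomized algorithms that may return to any participant at any time. The earlier lower bounds that we know of concern error-free protocols [Conitzer and Sandholm 2005; Service and Adams 2012], count complete ballots [Dey and Bhattacharyya 2015], or treat every answer as an independent draw [Heckel et al. 2016].

## 1. A SHARED SAMPLING ALGORITHM

There is a set $C$ of $m\ge2$ ideas and a set $V$ of $n$ participants. Each participant $v$ answers comparisons according to a strict ranking $\succ_v$. Throughout, $\epsilon,\delta\in(0,\frac12]$, and all hidden constants are absolute.

Let $p(x,y)$ be the fraction of participants with $x\succ_v y$. For a set $A\subseteq C$ of at least two ideas and $x\in A$, put

$$b_A(x)=\frac1{|A|-1}\sum_{y\in A\setminus\{x\}}p(x,y),\qquad b=b_C.$$

The Borda score of $x$ is $n(m-1)b(x)$. On this scale, the definitions of Lee et al. read as follows. An *$\epsilon$-Borda winner* is an idea $x$ with $b(x)\ge(1-\epsilon)\max b$. An *$\epsilon$-Borda ranking* of $A$ orders $A$ by a score vector that has the same sum as $b_A$, namely $|A|/2$, and is within $\epsilon$ of $b_A$ in every coordinate. We use two consequences.

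**(F1)** Ordering $A$ by any estimates within $\eta=\epsilon/8$ of $b_A$ gives an $\epsilon$-Borda ranking. Indeed, after clipping the estimates to $[0,1]$ and rescaling them to the correct sum, the error is at most $3\eta/(1-2\eta)\le\epsilon$. Also, since $\max b\ge\frac12$, every $x$ with $b(x)\ge\max b-\epsilon/2$ is an $\epsilon$-Borda winner.

**(F2)** If $b_A(x)-b_A(y)>2\epsilon$, every $\epsilon$-Borda ranking of $A$ puts $x$ above $y$. If moreover $A=C$, then $y$ is not an $\epsilon$-Borda winner.

We also use Hoeffding's [1963] inequality. An average of $T$ variables in $[0,1]$, either independent or drawn without replacement from a fixed list, deviates from its mean by more than $\eta$ with probability at most $2e^{-2T\eta^2}$.

Algorithm 1 plays each idea against $T$ random opponents. When $T\le n$, it is essentially the sampling method of Lee et al. When $T>n$, all ideas face the same opponents, so a participant can decide $k$ matches with one binary search.

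---

**ALGORITHM 1:** Estimating Borda scores

**Input**: a set $S\subseteq C$, a number of matches $T$
**Output**: an estimate $\hat b(x)$ for each $x\in S$

1. If $T\le n$, then for each $x\in S$ draw $T$ independent uniform pairs $(v,y)\in V\times C$. For each pair with $y\neq x$, ask $v$ to compare $x$ with $y$.
2. If $T>n$, then for each $v\in V$ draw $k=\lceil T/n\rceil$ independent uniform ideas $y$. Have $v$ sort them by binary insertion and locate each $x\in S$ among them by binary search.
3. Return $\hat b(x)=\frac m{m-1}\times$ (the fraction of the pairs $(v,y)$ used for $x$ in which $x\succ_v y$).

---

LEMMA 1.1. *Algorithm 1 makes $O\big((|S|+\min\{m,\frac Tn\})\,n\ln(1+\frac Tn)\big)$ comparisons. For each $x\in S$, $\Pr[|\hat b(x)-b(x)|>\eta]\le2e^{-T\eta^2/2}$.*

PROOF. Step 1 costs at most $|S|T\le|S|\,n\log_2(1+T/n)$. In step 2, each participant handles at most $|S|+\min\{m,k\}$ distinct ideas, at a cost of at most $\lceil\log_2(k+1)\rceil$ each. The fraction in step 3 is an average of at least $T$ independent indicators and has mean $\frac{m-1}m b(x)$. Apply Hoeffding's inequality with deviation $\eta/2$. ∎

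THEOREM 1.2. *With probability at least $1-\delta$, an $\epsilon$-Borda ranking can be found with $O(\Phi(\ln\frac m\delta))$ comparisons, and an $\epsilon$-Borda winner with $O(\Phi(\ln\frac1\delta))$ comparisons. The cost bounds hold in every run.*

PROOF. We give a method for each term of the minimum in $\Phi$, and run the cheapest. Here and later we use $\ln(1+cu)\le c\ln(1+u)$ for $c\ge1$, $u\ge0$.

Sorting every ballot solves both problems with $O(mn\ln(1+m))$ comparisons.

For the term $1/\epsilon$, we round ballots as Service and Adams do. A set can be split at its median with linearly many comparisons [Blum et al. 1973]. Splitting every ballot recursively to depth $\lceil\log_2(8/\epsilon)\rceil$ therefore costs $O(mn\ln(1+1/\epsilon))$, and leaves blocks of at most $\lceil\epsilon m/8\rceil$ consecutive positions. Replacing each position by the midpoint of its block changes it by at most $\epsilon m/16\le\epsilon(m-1)/8$. By (F1), this solves both problems.

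It remains to achieve $O(mn\ln(1+R))$, where $R=\ell/(n\epsilon^2)$. For the ranking, $\ell=\ln\frac m\delta$. Run Algorithm 1 with $S=C$ and $T=\lceil128\epsilon^{-2}\ln(2m/\delta)\rceil$, and apply Lemma 1.1, a union bound and (F1).

For the winner, $\ell=\ln\frac1\delta$. If $R>m^{1/3}$, sorting is cheap enough. Otherwise we combine Algorithm 1 with median elimination [Even-Dar et al. 2006]. Start with $S_1=C$. For $j=1,\dots,\lceil\log_2m\rceil$, put

$$\eta_j=\frac{\epsilon\,2^{-j/8}}{48},\qquad \delta_j=\frac{\delta\,2^{-j}}3,\qquad T_j=\Big\lceil\frac2{\eta_j^2}\ln\frac2{\delta_j}\Big\rceil.$$

Run Algorithm 1 on $(S_j,T_j)$, and let $S_{j+1}$ consist of the $\lceil|S_j|/2\rceil$ ideas with the highest estimates. Return the last survivor.

Call an idea *misjudged* in round $j$ if its error exceeds $\eta_j$. By Lemma 1.1 and Markov's inequality, with probability at least $1-3\delta_j$ a fixed best idea of $S_j$ is not misjudged and fewer than half of $S_j$ are misjudged. In that case, either this best idea survives, or some survivor that is not misjudged has an estimate at least as high. Hence $\max_{S_{j+1}}b\ge\max_{S_j}b-2\eta_j$. Since $\sum3\delta_j\le\delta$ and $\sum2\eta_j\le\epsilon/2$, correctness follows from (F1).

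For the cost, $|S_j|\le4m2^{-j}$ and $T_j/n\le c_jR$, where $1\le c_j=O(j2^{j/4})$. By Lemma 1.1, the total is at most a constant times

$$n\ln(1+R)\sum_j\big(m2^{-j}c_j+Rc_j^2\big).$$

The sum is $O(m+m^{1/3}m^{1/2}\ln^2m)=O(m)$. ∎

## 2. EVERY SUBSET OF IDEAS AT ONCE

Ideas may be withdrawn or regrouped after a consultation, and the Borda ranking of a subset cannot be read off the ranking of the whole. The next theorem covers all subsets in advance.

THEOREM 2.1. *There is an algorithm that, with probability at least $1-\delta$, estimates every $p(x,y)$ within $\epsilon/8$, and thereby gives an $\epsilon$-Borda ranking of every subset of $C$. Its expected number of comparisons is*

$$O\big(\Phi(\ln\tfrac m\delta)+m\ln m\cdot\min\{n,\tfrac1\epsilon\}\big).$$

*The same conclusion can be reached with $O(\frac m{\epsilon^2}\ln\frac m\delta)$ comparisons in every run.*

Say that a pair of ideas is *settled* for a participant if her answers so far imply, by transitivity, which of the two she prefers. Otherwise the pair is *open* for her. We first settle half of any weighted collection of pairs for one participant. We then settle every pair for most participants, and estimate the remainder by sampling.

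The first step is a weighted, partial relative of local sorting, in which all edges of a given graph are oriented with the help of random samples [Goddard et al. 1993]. The symmetry argument in its proof is of the kind used for inference from comparisons by Kane et al. [2017].

LEMMA 2.2. *Give the pairs of ideas nonnegative weights with total $W$. There is a randomized procedure that asks one participant at most $128m$ comparisons and, whatever her ranking, leaves open an expected weight of at most $W/2$.*

PROOF. For each pair $\{x,y\}$, place one token at $(x,y)$ and one at $(y,x)$, both carrying the weight of the pair. Tokens will move, subject to this invariant: if a token started at $(x,y)$ and is now at $(x',y')$, the answers imply $x\succeq x'$ and $y'\succeq y$. When $x'=y'$, its original pair is settled and we retire the token.

We eliminate ideas one at a time, keeping all tokens on the remaining ideas. Suppose $i\ge2$ ideas remain. The tokens weigh at most $2W$ and each touches two ideas. So some remaining idea $z$ touches tokens of total weight $D\le4W/i$. If $D=0$, simply eliminate $z$. Otherwise let $\mu(y)$ be the weight at $(z,y)$ and $(y,z)$ divided by $D$, and do the following.

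1. Draw $r_i=\lfloor32\sqrt{m/i}\rfloor$ independent samples from $\mu$.
2. With at most $2r_i$ comparisons, find the best sample $z^-$ below $z$ and the worst sample $z^+$ above $z$.
3. Move each token at $(z,y)$ to $(z^-,y)$, and each token at $(y,z)$ to $(y,z^+)$. Discard a token if the sample it needs does not exist. Eliminate $z$.

These moves preserve the invariant. Since $\sum_{i\le m}i^{-1/2}\le2\sqrt m$, the cost is at most $\sum_i2r_i\le128m$.

Call a token at $(x',y')$ *correct* if $x'\succeq y'$ in the participant's ranking. A step *spoils* a correct token if it discards it or makes it incorrect. Every pair starts with a correct token, and no tokens are left at the end. Thus a pair stays open only if its correct token is spoiled.

A correct token at $(z,y)$ is spoiled only if no sample $y'$ satisfies $z\succ y'\succeq y$. To bound the weight of such tokens, regard $y$ as one more draw from $\mu$. It must be the unique best of those among the $r_i+1$ draws that lie below $z$. By symmetry this has probability at most $1/(r_i+1)$. The same holds for tokens at $(y,z)$. The expected weight spoiled in this step is therefore at most

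$$\frac{2D}{r_i+1}\le\frac{W}{4\sqrt{mi}}.$$

Summing over $i$ gives at most $W/2$. ∎

The second step uses iterative reweighting, as in Clarkson [1995], so that no pair is neglected by too many participants.

LEMMA 2.3. *Let $U\subseteq V$ and $\beta>0$. One can reach a state in which every pair is open for at most $\beta$ members of $U$, with an expected number of comparisons*

$$O\Big(m|U|\Big(\ln\Big(2+\frac{|U|}\beta\Big)+\frac{\ln m}\beta\Big)\Big).$$

PROOF. Assume $|U|>\beta$, and let $I=\lceil\log_2(|U|/\beta)\rceil$. We run one phase for each threshold $\tau=2^{I-1}\beta,\dots,2\beta,\beta$. Let $o(x,y)$ be the current number of members for whom $\{x,y\}$ is open. A phase begins with all counts at most $2\tau$, and ends when all are at most $\tau$.

Give $\{x,y\}$ weight $2^{o(x,y)}$ if $o(x,y)>\tau$, and weight zero otherwise. The total weight $W$ starts at no more than $m^24^\tau$. While $W>0$, averaging gives a member whose open pairs weigh at least $\tau W/|U|$. Apply Lemma 2.2 to her open pairs, update the weights, and repeat.

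Each newly settled pair loses at least half its weight. So each call multiplies $W$ by at most $1-\tau/(4|U|)$ in conditional expectation. Since $W\ge1$ whenever $W>0$,

$$\Pr[\text{the phase needs more than }t\text{ calls}]\le m^24^\tau e^{-t\tau/(4|U|)}.\tag{1}$$

The expected number of calls is thus $O(|U|+|U|\ln m/\tau)$. Sum over the phases and multiply by $128m$. ∎

The last step is a multilevel estimate in the sense of Giles [2008]. As fewer preferences remain open, fewer participants are needed to estimate them. Set

$$\eta=\frac\epsilon{24},\qquad L=\ln\frac{4m^2}\delta,\qquad n_0=\min\Big\{n,\Big\lceil\frac L{\eta^2}\Big\rceil\Big\},\qquad \alpha=\max\Big\{\eta,\frac{n_0\eta^2}{4L}\Big\},$$

and let $h\ge0$ be the least integer with $\alpha4^{-h}\le\eta$. Then $\alpha\le\frac12$ and $4^h\le4\alpha/\eta$. Also $4^h\le n_0$, because $h>0$ implies $\alpha=n_0\eta^2/(4L)$.

---

**ALGORITHM 2:** Estimating all pairwise elections

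**Input**: the parameters $n_0,\alpha,h$
**Output**: a table $\hat p$

1. Set $\hat p=0$. Let $U_0$ be a uniformly random set of $n_0$ participants.
2. For each stage $j=0,\dots,h$:
   - Apply Lemma 2.3 to $U_j$ with $\beta_j=\alpha n_08^{-j}$.
   - Whenever a preference $x\succ_v y$ becomes settled in this stage, add $2^j/n_0$ to $\hat p(x,y)$.
   - Split $U_j$ into twos, with at most one member left over. Form $U_{j+1}$ by keeping a random member of each two, and the leftover member with probability $\frac12$, all independently.
3. Return $\hat p$.

---

PROOF OF THEOREM 2.1. If $n\le1/\epsilon$, or if the minimum in $\Phi(\ln\frac m\delta)$ equals $m$, sorting every ballot meets both cost bounds. Otherwise run Algorithm 2.

*Accuracy.* Fix $x\ne y$. Let $O_j$ be the set of members of $U_j$ who prefer $x$ to $y$ and for whom this pair is open after stage $j$. Then $|O_j|\le\beta_j$. Let $M_j$ be the value of $\hat p(x,y)$ after stage $j$, plus $2^j|O_j|/n_0$. There are three sources of error.

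First, $M_0$ is the fraction of $U_0$ that prefers $x$ to $y$. It equals $p(x,y)$ if $n_0=n$. Otherwise Hoeffding's inequality gives $|M_0-p(x,y)|\le\eta$ except with probability $2e^{-L}$.

Second,

$$M_{j+1}-M_j=\frac{2^j}{n_0}\big(2|O_j\cap U_{j+1}|-|O_j|\big).$$

Given everything before the choice of $U_{j+1}$, the bracket is a sum of at most $\beta_j$ independent uniform signs. We have $\sum_j4^j\beta_j/n_0^2\le2\alpha/n_0$. Using $\cosh u\le e^{u^2/2}$ stage by stage gives $\mathbb E\,e^{\lambda(M_h-M_0)}\le e^{\lambda^2\alpha/n_0}$ for all real $\lambda$. Hence

$$\Pr[|M_h-M_0|>\eta]\le2e^{-n_0\eta^2/(4\alpha)}.$$

If $h>0$, the right side equals $2e^{-L}$. If $h=0$, this error is zero.

Third, the final estimate differs from $M_h$ by at most $2^h\beta_h/n_0=\alpha4^{-h}\le\eta$.

Thus all estimates are within $3\eta=\epsilon/8$, except with probability $4m^2e^{-L}=\delta$. Averaging them estimates every $b_A(x)$ within $\epsilon/8$, and (F1) applies.

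*Expected cost.* We have $|U_j|\le\lceil n_02^{-j}\rceil\le2n_02^{-j}$ for $j\le h$. By Lemma 2.3, the expected cost is at most a constant times

$$\sum_{j=0}^h mn_02^{-j}\Big(\ln\Big(2+\frac{8^j}\alpha\Big)+\frac{8^j\ln m}{\alpha n_0}\Big)=O\Big(mn_0\ln\frac1\alpha+\frac{m\ln m}\epsilon\Big).\tag{2}$$

Put $R=\ln(m/\delta)/(n\epsilon^2)$. If $n_0<n$, then $\alpha\ge\frac14$, $R\le1$ and $n_0=O(nR)$. If $n_0=n$, then $1/\alpha=O(\min\{R,1/\epsilon\})$. In both cases, the first term on the right of (2) is $O(\Phi(\ln\frac m\delta))$.

*Cost in every run.* Run the algorithm with $\delta/2$ in place of $\delta$. The total number of phases is bounded by some $J=O(\ln^2\frac1\epsilon)$. Abort if a phase is unfinished when the right side of (1) has fallen to $\delta/(2J)$. This adds at most $\delta/2$ to the failure probability. The bound (2) now holds in every run, with $\ln(mJ/\delta)$ in place of $\ln m$, and is $O(\frac m{\epsilon^2}\ln\frac m\delta)$. ∎

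## 3. MATCHING LOWER BOUNDS

Consider any randomized algorithm that chooses participants and comparisons adaptively, and succeeds with probability at least $1-\delta$ on every profile. Let $N$ be its largest expected number of comparisons over all profiles.

THEOREM 3.1. *Let $m\ge48$, $n\ge4$, $\epsilon\le10^{-3}$ and $\delta\le\frac1{16}$.*

*(a) Finding an $\epsilon$-Borda winner requires $N=\Omega(\Phi(\ln\frac1\delta))$.*

*(b) Finding an $\epsilon$-Borda ranking requires $N=\Omega(\Phi(\ln\frac m\delta))$.*

*(c) Finding $\epsilon$-Borda rankings of all subsets requires $N=\Omega(\Phi(\ln\frac m\delta)+m\ln m\cdot\min\{n,\frac1\epsilon\})$.*

The proof hides bits in the order of nearby ideas. Many of the bits must be read, and finding nearby ideas is expensive.

Let $q,d$ be positive integers with $K=qd\le m/2$. Designate $K$ ideas as *contenders* and $K$ as *fillers*. Everybody ranks the remaining ideas last, in a fixed order. Divide the top $2K$ positions into $q$ consecutive *blocks* of length $2d$. In each block, positions $i$ and $i+d$ form a *slot*, for $1\le i\le d$. A *seating* assigns one contender and one filler to each slot, using two independent uniformly random bijections.

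Suppose a profile is determined by independent seatings and by further randomness independent of them. Suppose also that each participant is attached in advance to at most one seating. A comparison is *local* if its two ideas share a block in the seating of the participant who is asked. Let $g$ count the pairs (seating, idea) such that the idea occurs in a local comparison for that seating.

LEMMA 3.2. $\mathbb E\,g\le10N/(1+\ln q)$.

PROOF. Fix all randomness other than the seatings, so that the algorithm is a binary decision tree. For a leaf $\lambda$ of depth $N_\lambda$, regard the comparisons on its path as edges between pairs (seating, idea), ignoring those that can never be local. For any outcome of the seatings, let $\rho_\lambda$ be the largest number of edges in a forest of local edges in this graph. At the leaf $\Lambda$ actually reached, $g\le2\rho_\Lambda$.

In one seating, $j$ specified contenders fall into specified blocks with probability at most

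$$\frac{d^j}{K(K-1)\cdots(K-j+1)}\le\Big(\frac eq\Big)^j,$$

because the denominator is at least $(K!)^{j/K}\ge(K/e)^j$. The same holds for fillers, and all the bijections are independent. A fixed forest with $f$ edges and $j\le2f$ non-isolated vertices has $j-f$ nontrivial components. So all its edges are local with probability at most $q^{j-f}(e/q)^j\le(e^2/q)^f$.

Each leaf has at most $2^{N_\lambda}$ forests, so $\mathbb E\,(q/e^2)^{\rho_\lambda}\le2^{N_\lambda}$. By Kraft's inequality,

$$\mathbb E\big[(q/e^2)^{\rho_\Lambda}4^{-N_\Lambda}\big]\le\sum_\lambda2^{-N_\lambda}\le1.$$

Jensen's inequality gives $(\ln q-2)\,\mathbb E\rho_\Lambda\le\ln4\cdot\mathbb EN_\Lambda$. Adding $3\,\mathbb E\rho_\Lambda\le3\,\mathbb EN_\Lambda$ yields $(1+\ln q)\,\mathbb E\rho_\Lambda\le5\,\mathbb EN_\Lambda$. Now average over the fixed randomness. ∎

The next proof cancels ballots against their reversals, a device also used by Conitzer and Sandholm [2005]. Its change of measure follows the pattern of bandit lower bounds [Mannor and Tsitsiklis 2004].

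PROOF OF THEOREM 3.1(a) AND (b). Let $\ell=\ln\frac1\delta$ in (a) and $\ell=\ln\frac m\delta$ in (b). Put $Q=\min\{\ell/(n\epsilon^2),1/\epsilon,m\}$. Let $q$ be the largest odd integer at most $\max\{1,\sqrt Q/32\}$, and $d$ the largest odd integer at most $m/(2q)$. Then $K$ is odd, $K>m/6\ge8$, and $q\epsilon\le10^{-3}$.

*The profiles.* Form $n'$ couples of participants, where $n'=n/2$ for even $n$ and $n'=(n-3)/2$ for odd $n$. Thus $n'\ge n/5$. Each couple has its own seating and one bit for each contender.

The first member puts a contender in the upper position of its slot if its bit is 1, and in the lower position otherwise. The filler takes the other position. The second member ranks these $2K$ ideas in the reverse of the order that the first would have if all bits were 0. Together they give a contender a fixed number of Borda points, plus $d$ if its bit is 1. They give every other idea at most that fixed number.

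For odd $n$, the three remaining participants rank the contenders first and give them equal totals. Explicitly, write $K=2s+1$ and number contenders and positions from 0. Contender $i$ takes position $i$ in the first ballot, $(i+s)\bmod K$ in the second, and $3s$ minus the sum of these in the third. The third position is $2s-2i$ for $i\le s$ and $4s+1-2i$ otherwise, so it defines a permutation.

Put $\Delta=\lfloor12q\epsilon n\rfloor+1$. Then $\Delta\le\lfloor n'/16\rfloor+1$, so $\lfloor n'/2\rfloor+\Delta\le n'$. For a set $H$ of contenders, an *$H$-profile* is drawn as follows. Independently for each contender, its $n'$ bits form a uniformly random string with exactly $\lfloor n'/2\rfloor+\Delta$ ones if it is in $H$, and exactly $\lfloor n'/2\rfloor$ ones otherwise. In the score $b$, every member of $H$ leads every idea outside $H$ by at least

$$\frac{d\Delta}{n(m-1)}>\frac\Delta{6qn}>2\epsilon.$$

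By (F2), a correct output starts with $H$. Here we regard a winner as a list of length one, and use only $|H|\le1$ in (a).

Given the seatings, a nonlocal comparison does not depend on the bits. A local comparison depends only on the bits in the slots of its two ideas. We may therefore simulate the algorithm while reading bits only when needed, and at most $g$ distinct bits are read.

*Many bits must be read.* Let $r=0$ in (a) and $r=\lfloor K/2\rfloor$ in (b). Put

$$\ell'=\ln\frac{r+1}\delta,\qquad t=\Big\lfloor\min\Big\{\frac{n'}{16},\frac{\ell'n'^2}{25\Delta^2}\Big\}\Big\rfloor.$$

Note that $\ell'\ge\max\{\ell/2,\ln16\}$. Choose a uniformly random set $H$ of $r$ contenders, and a uniformly random contender $x\notin H$. In experiment $P$, run the algorithm on an $H$-profile. In experiment $P'$, run it on an $(H\cup\{x\})$-profile.

We claim that under $P$, more than $t$ bits of $x$ are read with probability greater than $\frac15$. Suppose not. Let $E$ be the event that at most $t$ bits of $x$ are read, the first $r$ ideas of the output form $H$, and the next idea is not $x$.

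Under $P$, given $H$ and the run, $x$ is uniform over $K-r\ge5$ contenders. Hence $P(E)\ge1-\frac15-\delta-\frac15>\frac12$. Under $P'$, the event $E$ implies an incorrect output. Given $H\cup\{x\}$ and the run, $x$ is uniform over $r+1$ contenders, and at most one choice makes $E$ hold. Hence $P'(E)\le\delta/(r+1)=e^{-\ell'}$.

Record $H$, $x$, the seatings, the algorithm's coins and the bits read, stopping just before a $(t+1)$st bit of $x$ would be read. This record determines $E$. By the data processing inequality, the Kullback–Leibler divergence between its two laws satisfies

$$\mathrm{KL}(P\|P')\ge P(E)\ln\frac1{P'(E)}-\ln2\ge\frac{\ell'}4.\tag{3}$$

In the chain rule for this divergence, only the bits of $x$ contribute. If $t=0$ there are none. Otherwise $n'\ge16$ and $\Delta\le n'/8$. Suppose $i<t$ bits of $x$ have been read, and $i_1$ of them were ones. The next is a one with probability $u=(\lfloor n'/2\rfloor-i_1)/(n'-i)$ under $P$, and $u'=u+\Delta/(n'-i)$ under $P'$. Since $i\le n'/16$, we have $u'\in[\frac13,\frac23]$. This bit therefore contributes at most

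$$\frac{(u-u')^2}{u'(1-u')}\le\frac{6\Delta^2}{n'^2}.$$

The total is at most $6t\Delta^2/n'^2<\ell'/4$. This contradicts (3) and proves the claim.

*Counting comparisons.* The claim gives $\mathbb E\,g\ge(K-r)(t+1)/5=\Omega(m(t+1))$ under $P$. If $\Delta=1$, then $t+1=\Omega(n)$. Otherwise $\Delta\le24q\epsilon n$, so $t+1=\Omega(\min\{n,\ell/(q\epsilon)^2\})$. Since $q^2\le\max\{1,Q\}$ and $\ell/\epsilon^2\ge nQ$, both cases give $t+1=\Omega(n\min\{1,Q\})$. Finally, $1+\ln q=\Omega(\ln(2+Q))$. Lemma 3.2 now gives

$$N=\Omega\big(mn\min\{1,Q\}\ln(2+Q)\big)=\Omega(\Phi(\ell)).\qquad∎$$

PROOF OF THEOREM 3.1(c). The first term follows from (b). For the second, take $d=1$ and $q=K=\lfloor m/2\rfloor$, so that each slot consists of two adjacent positions. Put $w=\lfloor2\epsilon n\rfloor+1$, and form

$$G=\lfloor n/(2w)\rfloor=\Omega(\min\{n,1/\epsilon\})$$

teams of $2w$ participants. Each team has its own seating. Half of the team ranks according to it, with each filler above its contender, and the other half reverses the order of these $2K$ ideas. The remaining participants, except possibly one, are matched in twos with fixed opposite orders on these ideas. Thus $|p(x,y)-\frac12|\le\frac1{2n}$ for any two of the $2K$ ideas.

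Fix the seatings, a team, and one of its slots, holding $x$ and $y$. Make two modified profiles by swapping $x$ and $y$ throughout one half of the team or throughout the other. These move $p(x,y)$ to opposite sides of $\frac12$, at distance at least $(w-\frac12)/n>\epsilon$. By (F2), they force opposite rankings of $\{x,y\}$.

A run that never asks this team to compare $x$ with $y$ is identical on all three profiles, and is wrong on at least one of the modified ones. Such runs have probability at most $2\delta\le\frac12$. Summing over teams and slots gives $\mathbb E\,g\ge GK$. By Lemma 3.2, $N=\Omega(Gm\ln m)$. ∎

## 4. FURTHER CONSEQUENCES AND LIMITATIONS

*Condorcet winners.* Suppose a Condorcet winner exists, and choose the idea $x$ that maximizes $\min_{y\ne x}\hat p(x,y)$ in Theorem 2.1. With probability $1-\delta$, we have $p(x,y)\ge\frac12-\frac\epsilon4$ for every $y\neq x$. So $O(\frac m{\epsilon^2}\ln\frac m\delta)$ comparisons find an idea with at least $(1-\epsilon)\frac n2$ votes against every rival. Lee et al. state a bound of $\tilde O(m/\epsilon^4)$ for a guarantee that exempts an $\epsilon$ fraction of the rivals.

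*When partial rankings help.* Lee et al. suggest, on the basis of response times, that ranking small groups of ideas may save effort. Our results locate the benefit when effort is counted in comparisons. For a single Borda ranking, their independent sampling is optimal up to a constant when $n\ge\epsilon^{-2}\ln\frac m\delta$. If the electorate is smaller than this by a factor $R$, their bound is of order $mR$ per participant, while Algorithm 1 needs $O(m\ln(1+R))$.

*Limitations.* Theorem 1.2 spreads its budget evenly, with an expected $O(\Phi(\ell)/n)$ comparisons per participant. Algorithm 2 instead concentrates the work on $n_0$ participants, and its constants are large. Both algorithms rely on transitive answers, and we have not tested them experimentally.

In summary, the costs of eliciting an approximate Borda winner, a Borda ranking, and Borda rankings of all subsets are determined up to constant factors throughout the range of Theorem 3.1. Even the last of these tasks fits within the budget previously given for one ranking.
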